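# Sampling, Storage and Lookahead in Proximal Variance-Reduced Stochastic Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-reduced methods correct each sampled gradient with an older gradient of the same term, which is either kept in a table or evaluated a second time. We show that neither is needed if the random indices are drawn ahead of their use. For every sampling distribution, logarithmically many stored vectors and at most one gradient per sample give the accelerated rate of a full table, up to logarithmic factors. More generally, we determine up to such factors the best linear rate as a function of the sampling, the smoothness constants, the number $M$ of stored vectors and the number $H$ of indices known in advance. The algorithm allows a proximal term. The lower bound covers all methods that combine gradients linearly with coefficients that do not depend on the functions. A fixed mixture of uniform, square-root and cube-root sampling is optimal for all $M$ and $H$. The resulting rate depends only on $M+H$, so one future index is worth one stored gradient. Under random reshuffling, no amount of lookahead removes the need for polynomial storage.

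## 1 Introduction

Large learning problems usually ask for the minimizer of an average of $n$ smooth losses. Variance-reduced stochastic gradient methods solve such problems at a linear rate while touching one term at a time. They do so by subtracting an older gradient of the sampled term from the new one.

The older gradient is obtained in one of two ways. SAG and SAGA [2, 3] evaluate one gradient per sample and keep a table of $n$ vectors. SVRG and L-SVRG [4, 5] keep a few vectors and evaluate every sampled term twice, as does the intermediate method $k$-SVRG [6]. Morin and Giselsson [1] analyze SAGA and L-SVRG within one algorithm, under arbitrary sampling, and find that the best sampling depends on how gradients are stored. Their results are upper bounds for one iteration. They leave open what a given sampling and a given amount of storage make possible.

The two options also differ among the fastest known methods. Let $L_i$ be the smoothness constants, $\bar L$ their mean and $\mu$ the strong convexity constant. Katyusha [7] uses a few vectors and two evaluations per sample. It halves the error in $\mathcal O(n+\sqrt{n\bar L/\mu})$ evaluations, and the second term is unavoidable when the $L_i$ are equal [8, 9]. For unequal constants, the methods of [10, 11] reduce this to $\mathcal O(n+\sum_i\sqrt{L_i/(n\mu)})$, which can be smaller by a factor $\sqrt n$. These methods keep one vector per term.

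In this paper the indices are drawn independently from an arbitrary distribution $p$, and each draw permits one gradient evaluation. We add a resource that is free whenever the indices come from a seeded generator: the next $H$ indices are known. We show that $\mathcal O(\log(1/p_{\min}))$ vectors are then enough to match a full table, up to logarithmic factors. In particular, the complexity of [10, 11] is reached up to a factor $\log^{3/2}n$ with $\mathcal O(\log n)$ vectors in place of $n$. We then find the rate for every combination of storage and lookahead, and optimize it over $p$.

The algorithm rests on two observations. First, the terms that occur in both of two windows of $B$ samples give an estimate of a gradient difference whose variance decays as $B^{-2}$. With lookahead, this estimate fits in one vector. Second, an accelerated method can reuse such an estimate for many steps if its momentum is a sum of momenta that are reset at all dyadic periods.

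Several ingredients come from earlier work. Nested reference points are used for non-convex problems in [14], and the pull towards a reference point is the Katyusha momentum [7]. The quantities $L_i/p_i^2$ and square-root sampling come from accelerated coordinate descent [12, 13]. Our estimator uses inverse inclusion probabilities [15], and the value of knowing future requests is classical in caching [16]. A variance that decays with the square of the cost also appears in quantum finite-sum methods [17], which use one reference point. Our lower bounds use Nesterov's chain [18], parallel copies of it [8, 9], oblivious methods in the sense of [19], and a maximum that hides the chain, as in [20]. The memory bounds of [20] concern a single non-smooth function. Other restrictions on finite sums are studied in [21], where the indices are hidden, and in [22], where samples are reused to trade full gradients against sample queries.

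## 2 Preliminaries

We work in $\mathbb R^N$ with the Euclidean norm and write $[n]=\{1,\dots,n\}$. The symbols $\mathcal O$ and $\asymp$ hide absolute constants, and $c_0,C_0$ denote positive absolute constants.

A convex function $f$ is *$L$-smooth* if its gradient is $L$-Lipschitz. It then satisfies [18, Theorem 2.1.5]

$$\tfrac1{2L}\|\nabla f(u)-\nabla f(z)\|^2\le f(u)-f(z)-\langle\nabla f(z),u-z\rangle\le\tfrac L2\|u-z\|^2. \tag{1}$$

For closed, convex and proper $g$, the point $x=\operatorname{prox}_{\lambda g}(z)$ is characterized by $(z-x)/\lambda\in\partial g(x)$. For finite convex $\phi$, the envelope $x\mapsto\min_u\phi(u)+\|x-u\|^2$ is convex and $2$-smooth [23, Chapter 12].

For a random vector we write $\operatorname{Var}Z=\mathbb E\|Z-\mathbb EZ\|^2$. Let $Z$ be a square-integrable function of finitely many independent variables, and let $Z_s$ be any function of all but the $s$th of them. The Efron–Stein inequality [24, Theorem 3.1], applied to each coordinate, gives

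$$\operatorname{Var}Z\le\sum_s\mathbb E\|Z-Z_s\|^2. \tag{2}$$

## 3 Problem and Algorithm

For $n\ge2$, consider

$$\min_{x\in\mathbb R^N}P(x)=g(x)+F(x),\qquad F=\tfrac1n\sum_{i=1}^nf_i. \tag{3}$$

**Assumption 3.1 (Problem Properties).** The function $g$ is closed, convex and proper. Each $f_i$ is convex and $L_i$-smooth with $L_i>0$, and $F$ is $\mu$-strongly convex.

We denote the solution by $x^\star$ and the optimal value by $P^\star$. Except in Theorem 4.3, the *samples* $I^1,I^2,\dots$ are independent with $\mathbb P(I^k=i)=p_i>0$. At sample $k$, a method may evaluate $\nabla f_{I^k}$ at one point. Every sample counts towards the cost, whether or not it is used.

**Definition 3.1 (Storage and Lookahead).** A method has *storage* $M$ if it keeps at most $M$ vectors of $\mathbb R^N$ between samples. It has *lookahead* $H$ if it knows $I^1,\dots,I^{k+H}$ at sample $k$.

Scalars and indices are not counted as storage. Our method needs $\mathcal O(n+M+H)$ of them, regardless of $N$. Its rate is governed by the following quantities.

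**Definition 3.2 (Complexity).** For integers $M\ge1$ and $H\ge0$, let $w_i=L_i/(np_i^2)$ and $w(E)=\sum_{i\in E}w_i$, and set

$$\Lambda=\min_{E\subseteq[n]}\max\Big\{\max_{i\in[n]}w_i,\ \ \frac{w(E)}M,\ \ \max_{i\notin E}\frac{w_i}{Hp_i}\Big\},\qquad \mathcal C=\frac1{p_{\min}}+\sqrt{\frac\Lambda\mu}.$$

An empty maximum is zero and $w_i/0=\infty$. We also set $J=1+\lceil\log_2(1/p_{\min})\rceil$.

Note that $J\ge\max\{2,1+\ln n\}$ and that $\mu\le\bar L=\sum_iw_ip_i^2\le\Lambda$. In particular, $F$ is $\Lambda$-smooth. From now on, $E$ is a minimizer in Definition 3.2. Its terms will be handled by storage, and the others by lookahead.

The algorithm reads samples in two ways.

**Exact sums:** To compute $\frac1n\sum_{i\in A}\nabla f_i(z)$, read samples until every $i\in A$ has occurred, and add each gradient at its first occurrence. When $r$ indices are missing, the expected wait for the next is at most $1/(r\min_Ap_i)$. The expected total is therefore at most $J/\min_Ap_i$.

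**Window pairs:** A window pair of length $b$ consists of $2b$ consecutive samples. Let $W$ and $W'$ be the sets of indices in its two halves. For points $z$ and $u$, define

$$\theta_i=\frac{\mathbf 1_{i\in W\cap W'}}{n\pi_i^2}\big(\nabla f_i(z)-\nabla f_i(u)\big),\qquad\pi_i=1-(1-p_i)^b. \tag{4}$$

The gradient at $u$ is evaluated when $i$ first occurs in the first half, and the gradient at $z$ when it first occurs in the second half. With lookahead $2b-1$, the set $W\cap W'$ is known from the start, so any sum of the $\theta_i$ can be accumulated in one vector. Without lookahead, $M$ chosen $\theta_i$ can be computed by storing $M$ gradients.

---

**Algorithm 1.** $\operatorname{Diff}(z,u,B)$, an estimate of $\nabla F(z)-\nabla F(u)$.

Given an integer $B\ge1$, let $A_1=\{i:p_iB>1\}$, $A_2=[n]\setminus(A_1\cup E)$ and $A_3=E\setminus A_1$. Return the sum of the following parts. Each part uses new samples and is skipped if its set is empty.

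**Frequent terms:** Compute $\frac1n\sum_{i\in A_1}(\nabla f_i(z)-\nabla f_i(u))$ by two exact sums.

**Lookahead terms:** With $b=\min\{B,\lceil H/2\rceil\}$, average $\sum_{i\in A_2}\theta_i$ over $\lceil B/b\rceil$ window pairs of length $b$.

**Stored terms:** Using private randomness, draw $i_1,\dots,i_M$ independently from $A_3$ with probabilities $w_i/w(A_3)$. Compute $\frac1M\sum_{r=1}^M\frac{w(A_3)}{w_{i_r}}\theta_{i_r}$ on one window pair of length $B$.

---

The main iteration has $J$ levels, and level $j$ has update frequency $2^{-j}$. For $t\ge1$, let $\nu(t)$ be the largest $j\le J-1$ such that $2^j$ divides $t$, and put $t'=t-2^{\nu(t)}$. Let $\lfloor t\rfloor_j=2^j\lfloor t/2^j\rfloor$. The parameters are

$$\lambda=\frac1\Lambda,\qquad h=\frac\lambda{8J},\qquad a=\sqrt{\frac\mu{8\Lambda}},\qquad B_j=\lceil18\sqrt J\rceil\,2^j,$$

and $T$ is the smallest multiple of $2^{J-1}$ with $T\ge4J/a$.

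---

**Algorithm 2.** One stage of LAVR (Lookahead Accelerated Variance Reduction).

Given $x_0\in\operatorname{dom}g$, set $z_0=x_0$ and $d_0=0$, and compute $y_0=\nabla F(x_0)$ by an exact sum. Write $S_t=\sum_{r<t}d_r$. For $t=1,\dots,T$, do the following.

**Momentum:**
$$v_t=S_t+\sum_{j=0}^{J-1}\big(S_t-S_{\lfloor t\rfloor_j}\big),\qquad z_t=\frac{ax_0+\sum_{j=0}^{\nu(t)}x_{t-2^j}-hv_t}{a+\nu(t)+1}.$$

**Dual Update:** If $\nu(t)=J-1$, compute $y_t=\nabla F(z_t)$ by an exact sum. Otherwise,
$$y_t=y_{t'}+\operatorname{Diff}(z_t,z_{t'},B_{\nu(t)}).$$

**Primal Update:**
$$x_t=\operatorname{prox}_{\lambda g}(z_t-\lambda y_t),\qquad d_t=(z_t-x_t)/\lambda.$$

Return $\bar x=\frac1T\sum_{t=1}^Tx_t$.

---

LAVR repeats this stage, starting each from the output of the last. Every stage is allotted $K_0=\lceil200J^{5/2}T\rceil$ samples. A stage that runs out of samples returns its input, and unused samples are discarded.

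For each level $j$, it is enough to keep $x$, $y$, $z$ and $S$ at the latest multiple of $2^j$. LAVR therefore has storage $M+\mathcal O(J)$. Since $2\lceil H/2\rceil-1\le H$, it has lookahead $H$.

## 4 Convergence Analysis

The main results are Theorems 4.1 and 4.2, which bound the best possible rate from both sides. Proofs are collected in Appendices A and B.

**Definition 4.1.** For $u,z\in\mathbb R^N$, let

$$D(u,z)=F(u)-F(z)-\langle\nabla F(z),u-z\rangle,\qquad\mathcal V(u,z)=\sum_{i=1}^n\frac{\|\nabla f_i(u)-\nabla f_i(z)\|^2}{nL_i}.$$

By (1), these satisfy

$$\mathcal V(u,z)\le2D(u,z)\le\Lambda\|u-z\|^2. \tag{5}$$

The analysis starts from the following proposition. It says that an estimate that is reused for $2^j$ steps needs a variance of order $4^{-j}$.

**Proposition 4.1.** *Let Assumption 3.1 hold. For each step $s$ with $\nu(s)<J-1$, let $\xi_s$ be the error of the call to $\operatorname{Diff}$, and let $\mathcal F_s$ be generated by the randomness used before that call. If*

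$$\mathbb E[\xi_s\mid\mathcal F_s]=0,\qquad\mathbb E\big[\|\xi_s\|^2\mid\mathcal F_s\big]\le\frac{\Lambda\,\mathcal V(z_s,z_{s'})}{20J\,4^{\nu(s)}}, \tag{6}$$

*then Algorithm 2 satisfies $\mathbb E[P(\bar x)-P^\star]\le\frac12(P(x_0)-P^\star)$.*

For an ordinary mini-batch, the cost of this variance grows as $4^j$. For Algorithm 1 it grows as $2^j$, so all levels have the same cost per step.

**Lemma 4.1 (Difference Estimator).** *$\operatorname{Diff}(z,u,B)$ is unbiased, has variance at most $16\Lambda\mathcal V(z,u)/B^2$, and reads at most $5JB$ samples in expectation.*

**Theorem 4.1 (LAVR Convergence).** *Let Assumption 3.1 hold and let $x^0\in\operatorname{dom}g$. For every $p$, $M$ and $H$, LAVR has storage $M+\mathcal O(J)$ and lookahead $H$, and its output $\hat x^K$ after $K$ samples satisfies*

$$\mathbb E\big[P(\hat x^K)-P^\star\big]\le\tfrac43\exp\Big(-\frac{c_0K}{J^{7/2}\,\mathcal C}\Big)\big(P(x^0)-P^\star\big).$$

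For the lower bounds we take $g=0$ and $x^0=0$.

**Definition 4.2 (Oblivious Method).** An oblivious method with storage $M$ and lookahead $H$ has $M$ vector registers, initially zero. At sample $k$ it evaluates $\nabla f_{I^k}$ at a linear combination of the registers. It then replaces each register by a linear combination of the registers and this gradient. Its output is a linear combination of the registers. The coefficients at sample $k$ may depend on $k$, $p$, $L_1,\dots,L_n$, $\mu$, an independent random seed and $I^1,\dots,I^{k+H}$, but not otherwise on the functions.

This class contains SAG and SAGA with preset step-sizes, their momentum variants, and LAVR. The registers may hold arbitrary mixtures of gradients. The hard problem is placed on a set of terms supplied by the next lemma.

**Lemma 4.2 (Hard Terms).** *There is a non-empty set $G\subseteq[n]$ such that, with $\bar p=\max_{i\in G}p_i$ and $m=\min\{|G|,\,M+\lceil H\bar p|G|\rceil\}$,*

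$$\frac{|G|\min_{i\in G}L_i}{nm\bar p^2}\ge\frac\Lambda{16J^2}.$$

**Theorem 4.2 (Lower Bound).** *Fix $p$, $L_1,\dots,L_n$ and $\mu$ with $\bar L\ge2\mu$. For every oblivious method with storage $M$ and lookahead $H$, and every $K$, there is a problem satisfying Assumption 3.1, with $g=0$ and $x^\star\ne0$, on which*

$$\mathbb E\|\hat x^K-x^\star\|^2\ge c_0\exp\Big(-\frac{C_0JK}{\mathcal C}\Big)\|x^0-x^\star\|^2.$$

Replacing $M$ by $M+\mathcal O(J)$ changes $\mathcal C$ by a factor $\mathcal O(\sqrt J)$. Thus, once $\mathcal O(J)$ vectors are available, the best linear rate per sample of an oblivious method is $1/\mathcal C$, up to powers of $J$.

Lookahead helps because independent samples repeat after short times. The last theorem shows that this is essential.

**Theorem 4.3 (Lower Bound - Sampling without Replacement).** *Let $L_i=L$ and $\kappa=L/\mu\ge2$. Suppose the samples are a concatenation of permutations of $[n]$, fixed or random, all known in advance. For every oblivious method with storage $M$, and every $K$, there is a problem as in Theorem 4.2 on which*

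$$\mathbb E\|\hat x^K-x^\star\|^2\ge\tfrac38\exp\Big(-\frac{12(M+2)\lceil K/n\rceil}{\sqrt\kappa}\Big)\|x^0-x^\star\|^2.$$

## 5 Special Cases

The minimum in Definition 3.2 is explicit in the cases of most interest. We write $\sigma_i=\sqrt{L_i/(n\mu)}$. The corollaries are proved in Appendix C.

**Corollary 5.1 (Arbitrary Sampling - No Table).** *If $M=1$ and $H\ge1/p_{\min}$, then LAVR stores $\mathcal O(J)$ vectors and*

$$\mathcal C\asymp\max_i\frac{1+\sigma_i}{p_i}.$$

*No larger $M$ or $H$ gives a smaller value of $\mathcal C$.*

Whatever the sampling distribution is, a gradient table can therefore improve on LAVR only by powers of $J$.

**Corollary 5.2 (Uniform Sampling).** *If $p_i=1/n$, $L_i=L$ and $\kappa=L/\mu$, then*

$$\mathcal C\asymp n+n\sqrt{\frac\kappa{\min\{n,M+H\}}}.$$

An index takes $\log_2n$ bits and a gradient takes $N$ numbers, yet the two have the same effect on the rate. For $\kappa=n$, the following table gives the storage with which an oblivious method matches the $\mathcal O(n\log\frac1\epsilon)$ complexity of SAGA up to powers of $\log n$.

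| Sampling | Lookahead | Stored vectors |
|---|---|---|
| Independent | none | at least $n/\operatorname{polylog}n$ |
| Cyclic or reshuffled | unlimited | at least $\sqrt n/\operatorname{polylog}n$ |
| Independent | $n$ | $\mathcal O(\log n)$ suffice |

## 6 Sampling Design

Since $\mathcal C$ describes the best rate for each distribution, sampling design reduces to minimizing it over $p$.

**Corollary 6.1 (Optimal Sampling).** *For all $M\ge1$ and $H\ge0$,*

$$\inf_p\mathcal C\asymp n+\sum_{i=1}^n\sigma_i+\frac1{\sqrt{M+H}}\Big(\sum_{i=1}^n\sigma_i^{2/3}\Big)^{3/2}.$$

*This order is attained, with $J=\mathcal O(\log n)$, by*

$$p_i=\frac13\Big(\frac1n+\frac{L_i^{1/2}}{\sum_jL_j^{1/2}}+\frac{L_i^{1/3}}{\sum_jL_j^{1/3}}\Big). \tag{7}$$

The distribution (7) does not depend on $\mu$, $M$ or $H$. Each of its parts controls one term of the complexity. The first two parts form the mixture used in [10]. The cube-root part controls the cost of limited storage and lookahead.

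In the usual accounting, only evaluated gradients are charged. LAVR skips most samples, so the logarithmic factor is then smaller.

**Corollary 6.2 (Gradient Complexity).** *With the sampling (7), $M=1$, $H=3n$ and $E=\emptyset$, LAVR stores $\mathcal O(\log n)$ vectors. For $0<\epsilon\le\frac12$, it reduces the expected objective gap by a factor $\epsilon$ using*

$$\mathcal O\Big(\Big(n+\sum_{i=1}^n\sqrt{\tfrac{L_i}{n\mu}}\Big)\log^{3/2}n\,\log\tfrac1\epsilon\Big)$$

*gradient evaluations in expectation.*

This result applies in the standard finite-sum model, where a method chooses its own indices and lookahead is automatic. To our knowledge, earlier methods with this dependence on general $L_i$ store $n$ vectors.

## 7 Conclusion

The trade-off between sampling and storage in variance-reduced methods is described, up to logarithmic factors, by the single quantity $\mathcal C$. With independent sampling, drawing the indices early replaces the gradient table. With reshuffling it does not.

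The lower bounds are proved for oblivious methods, and they do not cover data-dependent coefficients or compressed storage. We have not optimized the constants or the powers of $J$, and we make no claim about practical performance. It remains open whether a constant number of vectors can attain the rate of Corollary 5.1.

## Appendix A: Proofs of Proposition and Lemmas

**Proof of Proposition 4.1.** A *block of level $j$* is the set of all $t\in\{0,\dots,T\}$ with a given value of $\lfloor t\rfloor_j$. Write $d(Q)=\sum_{t\in Q}d_t$ and

$$\mathcal B=\sum_{j=0}^{J-1}\ \sum_{Q\text{ of level }j}\|d(Q)\|^2.$$

Let $\mathcal T=\{s\in[T]:\nu(s)<J-1\}$. For $s\in\mathcal T$, let $Q_s=\{s,\dots,s+2^{\nu(s)}-1\}$, which is a block of level $\nu(s)$. The error $e_t=y_t-\nabla F(z_t)$ equals $e_{t'}+\xi_t$ for $t\in\mathcal T$ and is zero otherwise. For $t\in\mathcal T$, passing to $t'$ clears the lowest non-zero binary digit of $t$. Hence

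$$e_t=\sum_{s\in\mathcal T:\ t\in Q_s}\xi_s. \tag{8}$$

*Step 1: descent.* For $u\in\operatorname{dom}g$, we have

$$F(x_t)-F(u)=\langle\nabla F(z_t),x_t-u\rangle+D(x_t,z_t)-D(u,z_t),$$

and $g(x_t)-g(u)\le\langle d_t-y_t,x_t-u\rangle$ because $d_t-y_t\in\partial g(x_t)$. Add these and insert $x_t=z_t-\lambda d_t$. With $D(x_t,z_t)\le\frac\lambda2\|d_t\|^2$ and $\langle e_t,d_t\rangle\le\frac14\|d_t\|^2+\|e_t\|^2$, this gives

$$P(x_t)-P(u)\le\langle d_t-e_t,z_t-u\rangle-\tfrac\lambda4\|d_t\|^2+\lambda\|e_t\|^2-D(u,z_t).$$

Use this with weight $a$ for $u=x^\star$, and with weight one for each $u=x_{t-2^j}$, $0\le j\le\nu(t)$. The total weight is $\omega_t=a+\nu(t)+1\le2J$. By the definition of $z_t$, the weighted sum of the vectors $z_t-u$ is $a(x_0-x^\star)-hv_t$.

Now sum over $t=1,\dots,T$. For each $j$, the objective values telescope to $P(x_T)-P(x_0)\ge P^\star-P(x_0)$. Keeping only the divergence with $j=\nu(t)$, we obtain

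$$\begin{aligned}a\sum_t(P(x_t)-P^\star)\le{}&J(P(x_0)-P^\star)+\sum_t\langle d_t-e_t,\,a(x_0-x^\star)-hv_t\rangle\\&+\sum_t\Big(\lambda\omega_t\|e_t\|^2-\tfrac{\lambda\omega_t}4\|d_t\|^2-D(x_{t'},z_t)\Big).\end{aligned} \tag{9}$$

*Step 2: momentum.* For any interval $Q$ of steps that starts at $s$,

$$2\sum_{t\in Q}\langle d_t,S_t-S_s\rangle=\|d(Q)\|^2-\sum_{t\in Q}\|d_t\|^2.$$

Apply this to $\{0,\dots,T\}$ and to every block of every level. This gives

$$\sum_t\langle d_t,a(x_0-x^\star)-hv_t\rangle=a\langle S_{T+1},x_0-x^\star\rangle-\tfrac h2\|S_{T+1}\|^2+\tfrac{h(J+1)}2\sum_t\|d_t\|^2-\tfrac h2\mathcal B.$$

The first two terms sum to at most $\frac{a^2}{2h}\|x_0-x^\star\|^2=\frac{J\mu}2\|x_0-x^\star\|^2$. By strong convexity and $h(J+1)/2\le\lambda/8$,

$$\sum_t\langle d_t,a(x_0-x^\star)-hv_t\rangle\le J(P(x_0)-P^\star)+\tfrac\lambda8\sum_t\|d_t\|^2-\tfrac h2\mathcal B. \tag{10}$$

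*Step 3: reused errors.* The vector $v_s$ is $\mathcal F_s$-measurable. By (6) and (8),

$$-\mathbb E\sum_t\langle e_t,a(x_0-x^\star)-hv_t\rangle=h\,\mathbb E\sum_{s\in\mathcal T}\sum_{t\in Q_s}\langle\xi_s,v_t-v_s\rangle.$$

Fix $s\in\mathcal T$ and $t\in Q_s$, and put $k=\nu(s)$. Then $s=\lfloor t\rfloor_k$. Moreover, $\lfloor s\rfloor_j=s$ for $j\le k$ and $\lfloor s\rfloor_j=\lfloor t\rfloor_j$ for $j\ge k$. Hence

$$v_t-v_s=(S_t-S_{\lfloor t\rfloor_k})+\sum_{j=1}^{J-1}\big(S_t-S_{\lfloor t\rfloor_{\min\{j,k\}}}\big).$$

Telescoping each of these $J$ terms gives

$$\|v_t-v_s\|\le J\sum_{j<k}\|S_{\lfloor t\rfloor_j}-S_{\lfloor t\rfloor_{j+1}}\|.$$

The $j$th difference is either zero or equal to $d(Q)$, where $Q\subset Q_s$ is the block of level $j$ just before the one containing $t$. A given $Q$ arises for at most $2^j$ values of $t$.

Put $\beta_r=2^{-r/2}/5$ and note that $\sum_{r\ge1}2^{-r/2}<5/2$. In the following sums, $Q$ runs over the $2^{k-j}$ blocks of level $j$ in $Q_s$. Young's inequality gives

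$$\begin{aligned}\sum_{t\in Q_s}\langle\xi_s,v_t-v_s\rangle&\le\sum_{j<k}\sum_QJ2^j\|\xi_s\|\|d(Q)\|\\&\le\sum_{j<k}\sum_Q\beta_{k-j}\|d(Q)\|^2+J^2\|\xi_s\|^2\sum_{j<k}\frac{2^{k-j}4^j}{4\beta_{k-j}}.\end{aligned}$$

The last sum equals $\frac54 4^k\sum_{r=1}^k2^{-r/2}\le4\cdot4^k$. For each $k>j$, a block of level $j$ lies in at most one $Q_s$ with $\nu(s)=k$. Its total coefficient after summing over $s$ is therefore at most $\sum_{r\ge1}\beta_r<\frac12$. Since $4hJ^2=\lambda J/2$,

$$-\mathbb E\sum_t\langle e_t,a(x_0-x^\star)-hv_t\rangle\le\tfrac h2\mathbb E\mathcal B+\tfrac{\lambda J}2\sum_{s\in\mathcal T}4^{\nu(s)}\mathbb E\|\xi_s\|^2. \tag{11}$$

*Step 4: variance.* The $\xi_s$ are martingale differences, so (8) gives

$$\lambda\sum_t\omega_t\mathbb E\|e_t\|^2\le2\lambda J\sum_{s\in\mathcal T}2^{\nu(s)}\mathbb E\|\xi_s\|^2.$$

By (6), this term and the last term of (11) sum to at most $\frac18\sum_{s\in\mathcal T}\mathbb E\mathcal V(z_s,z_{s'})$. By (5),

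$$\mathcal V(z_s,z_{s'})\le2\mathcal V(x_{s'},z_s)+2\mathcal V(x_{s'},z_{s'})\le4D(x_{s'},z_s)+2\lambda\|d_{s'}\|^2.$$

If $s\in\mathcal T$ and $s'=t\ge1$, then $s=t+2^j$ for some $j<\nu(t)$. Since also $d_0=0$,

$$\tfrac18\sum_{s\in\mathcal T}\mathcal V(z_s,z_{s'})\le\sum_t\Big(\tfrac12D(x_{t'},z_t)+\tfrac{\lambda\nu(t)}4\|d_t\|^2\Big). \tag{12}$$

Insert (10)–(12) into the expectation of (9). The terms with $\mathcal B$ cancel. The divergences have a negative coefficient, and so does $\|d_t\|^2$, because $\frac\lambda8+\frac{\lambda\nu(t)}4<\frac{\lambda\omega_t}4$. What remains is

$$a\sum_t\mathbb E[P(x_t)-P^\star]\le2J(P(x_0)-P^\star).$$

Convexity of $P$ and $aT\ge4J$ finish the proof. ∎

**Proof of Lemma 4.1.** Let $\mathcal V_i$ be the $i$th term of $\mathcal V(z,u)$. Consider a window pair of length $b\le B$ and a set $A$ disjoint from $A_1$. The two halves are independent, so $\mathbb P(i\in W\cap W')=\pi_i^2$ and $\mathbb E\theta_i=\frac1n(\nabla f_i(z)-\nabla f_i(u))$. For $i\in A$ we have $p_ib\le1$, and hence $\pi_i\ge1-e^{-p_ib}\ge p_ib/2$. Therefore

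$$\mathbb E\|\theta_i\|^2=\frac{\|\nabla f_i(z)-\nabla f_i(u)\|^2}{n^2\pi_i^2}\le\frac{4w_i\mathcal V_i}{b^2}. \tag{13}$$

Let $Z=\sum_{i\in A}\theta_i$. Let $Z_s$ be the same sum with the $s$th sample deleted and the weights unchanged. Then $Z-Z_s=\theta_i$ if that sample is the only occurrence of some $i\in A$ in its half, and $Z-Z_s=0$ otherwise. Each $i$ contributes at most twice, so (2) gives

$$\operatorname{Var}Z\le2\sum_{i\in A}\mathbb E\|\theta_i\|^2\le\frac8{b^2}\sum_{i\in A}w_i\mathcal V_i. \tag{14}$$

The frequent part is exact. For $i\in A_2$, Definition 3.2 gives

$$w_i\le\Lambda\min\{1,Hp_i\}\le\Lambda\min\{1,H/B\}\le2\Lambda b/B.$$

The lookahead part averages at least $B/b$ independent copies of $Z$. By (14), its variance is at most $16\Lambda B^{-2}\sum_{i\in A_2}\mathcal V_i$.

Given the windows, the stored part has mean $\sum_{i\in A_3}\theta_i$ and variance at most $\frac1M\sum_{i\in A_3}\frac{w(A_3)}{w_i}\|\theta_i\|^2$. We have $w_i\le\Lambda$ and $w(A_3)\le M\Lambda$. By (13), (14) and the law of total variance, its variance is at most $(8+4)\Lambda B^{-2}\sum_{i\in A_3}\mathcal V_i$.

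The three parts are independent, and each is unbiased for its own terms. This proves the first two claims. The expected number of samples is at most $2JB+4B+2B\le5JB$. ∎

**Proof of Lemma 4.2.** If $\Lambda=\max_iw_i$, let $G$ consist of one maximizing index.

Otherwise, let $E'=\{i:w_i\ge\Lambda Hp_i\}$. For this set, the first and third entries of the maximum in Definition 3.2 are smaller than $\Lambda$. Hence $w(E')\ge M\Lambda$. Split $E'$ into $J$ classes according to $p_i\in(2^{-j-1},2^{-j}]$. Some class has weight at least $M\Lambda/J$.

Order the weights in this class as $w_{(1)}\ge w_{(2)}\ge\cdots$. Since $\sum_{k\le n}1/k\le J$, some $k$ satisfies $kw_{(k)}\ge M\Lambda/J^2$. Let $G$ consist of the corresponding $k$ indices.

Every $i\in G$ has $\bar p\le2p_i$. This gives $L_i/(n\bar p^2)\ge w_{(k)}/4$ for all $i\in G$. Since $G\subseteq E'$, it also gives $H\bar p\le2w_{(k)}/\Lambda$. Thus

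$$m\le2M+H\bar pk\le(2J^2+2)\frac{kw_{(k)}}\Lambda\le4J^2\frac{kw_{(k)}}\Lambda,$$

and the claim follows. ∎

## Appendix B: Proofs of Theorems

**Proof of Theorem 4.1.** Each call to $\operatorname{Diff}$ starts at a stopping time of the sample sequence, and its arguments depend only on randomness that has already been used. Lemma 4.1 therefore applies conditionally on $\mathcal F_s$. Since $B_j^2\ge324J4^j$, condition (6) holds.

Consider a stage without a sample limit. For each $j<J-1$, it calls $\operatorname{Diff}$ exactly $T/2^{j+1}$ times with $B_j\le19\sqrt J\,2^j$. It also computes $1+T/2^{J-1}\le2Tp_{\min}$ full gradients. Its expected number of samples is thus at most

$$\tfrac{95}2J^{5/2}T+2JT\le50J^{5/2}T.$$

By Markov's inequality, the limit $K_0$ is exceeded with probability at most $\frac14$. With Proposition 4.1, each stage multiplies the expected gap by at most $\frac12+\frac14$. After $K$ samples, $\lfloor K/K_0\rfloor$ stages are complete. Finally,

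$$T\le4J/a+2^{J-1}\le12J\mathcal C, \tag{15}$$

so $K_0=\mathcal O(J^{7/2}\mathcal C)$. ∎

The two lower bounds share a construction. Fix an oblivious method, a horizon $K$, a non-empty set $G\subseteq[n]$ and an integer $1\le m\le|G|$. Split $G$ into groups $G_1,\dots,G_m$, each of size at least $|G|/(2m)$, and put

$$\mu_i=\frac{\mu L_i}{\bar L}\le\frac{L_i}2,\qquad\gamma=\frac{|G|\min_{i\in G}L_i}{36nm}.$$

We first run the method formally in $\mathbb R^K$, whose unit vectors are $\mathbf u_1,\dots,\mathbf u_K$. Its $k$th query $\alpha^k$ is answered with $\mu_{I^k}\alpha^k+\mathbf u_k$. Let $X_k$ be the span of the formal registers after sample $k$, with $X_k=\{0\}$ for $k\le0$. Then $\dim X_k\le M$, $\alpha^k\in X_{k-1}$ and $X_k\subseteq X_{k-1}+\operatorname{span}\mathbf u_k$. Vectors in $X_k$ are supported on the first $k$ coordinates, so

$$\alpha^k-\sum_{l>k_0}\alpha^k_l\mathbf u_l\in X_{k_0}\qquad\text{for }0\le k_0<k. \tag{16}$$

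Let $\mathbf e_i$, $i\in G$, be the unit vectors of $\mathbb R^G$, and let $\mathbf 1$ be their sum. Put $\mathbf e_i=0$ for $i\notin G$. Define a linear map by $\Pi\mathbf u_l=\mathbf e_{I^l}$. We call query $k$ *balanced* if $\Pi\alpha^k\in\operatorname{span}\mathbf 1$.

**Lemma B.1 (Hard Problem).** *For any distribution of the sample sequence, there is a problem satisfying Assumption 3.1, with $g=0$ and $x^\star\ne0$, for which the following holds with probability at least $\frac34$. Each group $c\in[m]$ has a set of $\rho_c$ advance times in $[K]$ such that:*

*(i) With $\bar\rho=\frac1m\sum_c\rho_c$, we have $\|\hat x^K-x^\star\|^2\ge\frac12\exp(-2\bar\rho\sqrt{\mu/\gamma})\|x^\star\|^2$.*

*(ii) If $k<k'$ are consecutive advance times of group $c$, then query $k'$ is balanced, and $\alpha^{k'}_l\ne0$ for some $l\in[k,k')$ with $I^l\in G_c$.*

**Proof.** For $r\in\mathbb R$ and $\zeta\in\mathbb R^G$, define

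$$\psi(r,\zeta)=\min_{r',\zeta'}\ \max\{r'^2,\|\zeta'\|\}+(r-r')^2+\|\zeta-\zeta'\|^2.$$

This function is convex, $2$-smooth, even in $r$ and $1$-Lipschitz in $\zeta$. In particular, $|\partial_r\psi|\le2|r|$. Keeping only the first entry of the maximum gives $\psi(r,\zeta)\ge r^2/2$, with equality at $\zeta=0$. Keeping only the second gives $\psi(r,\zeta)\ge\|\zeta\|-\frac14$. If $\|\zeta\|>r^2+\frac12$, this value is attained by taking $r'=r$ and shortening $\zeta$ by $\frac12$. Hence

$$\partial_r\psi(r,\zeta)=0\qquad\text{if }r=0\text{ or }\|\zeta\|>r^2+\tfrac12. \tag{17}$$

Let $q\in(0,1)$ solve $\gamma(1-q)^2=\mu q$. Then $\ln(1/q)\le q^{-1/2}-q^{1/2}=\sqrt{\mu/\gamma}$. Choose $R>K$ with $q^{2R}\le q^{2K}/2$. For $x=(s,\zeta)\in\mathbb R^{m\times R}\times\mathbb R^G$, with the convention $s_{c,0}=1$, let

$$\chi_c(x)=\sum_{j=1}^R\psi\big(s_{c,j-1}-s_{c,j},\,\zeta/\sqrt R\big)+\tfrac{1-q}2s_{c,R}^2.$$

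The linear part of the map from $x$ to all arguments of $\psi$ has squared norm at most $4$, so $\chi_c$ is $9$-smooth. Set $f_i=\frac{\mu_i}2\|x\|^2$ for $i\notin G$. For $i\in G_c$ and a parameter $\Gamma>0$, set

$$f_i(x)=\tfrac{\mu_i}2\|x\|^2+\frac{n\gamma}{|G_c|}\chi_c(x)+\Gamma\Big\langle\mathbf e_i-\frac{\mathbf 1}{|G|},\zeta\Big\rangle.$$

Since $9n\gamma/|G_c|\le L_i/2$, each $f_i$ is $L_i$-smooth. The linear terms cancel in the average, so $F=\frac\mu2\|x\|^2+\gamma\sum_c\chi_c$. For fixed $s$, it is minimized at $\zeta=0$, where it is quadratic in $s$. The equation for $q$ shows that its gradient vanishes at $s^\star_{c,j}=q^j$.

Let $x^k$ be the $k$th query, and write the answer as $\mu_{I^k}x^k+u^k$. By linearity, $x^k=\sum_l\alpha^k_lu^l$, and the output lies in the span of $u^1,\dots,u^K$.

Fix the seed and the samples. The coefficients $\alpha^k$ do not depend on $\Gamma$. Since $|\partial_r\psi|\le2|r|$, induction on $k$ bounds the $s$-parts of the first $K$ queries independently of $\Gamma$. The $\zeta$-part of $x^k$ is $\Gamma$ times the projection of $\Pi\alpha^k$ onto $\mathbf 1^\perp$, plus a vector bounded independently of $\Gamma$. By (17), once $\Gamma$ exceeds a finite threshold, all derivatives $\partial_r\psi$ vanish at every unbalanced query. Choose a deterministic $\Gamma$ that exceeds this random threshold with probability at least $\frac34$, and work on that event.

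The *depth* of group $c$ after sample $k$ is the largest $j$ such that one of $u^1,\dots,u^k$ has a non-zero coordinate $(c,j)$, or zero if there is none. The advance times are the samples at which the depth grows. Only samples in $G_c$ contribute to these coordinates. By (17), the depth grows by at most one at a time, so it stays below $R$.

Suppose the depth reaches $j\ge1$ at time $k$ and $j+1$ at time $k'$. Then query $k'$ is balanced and has $s_{c,j}\ne0$. This coordinate can only come from vectors $u^l$ with $k\le l<k'$ and $I^l\in G_c$. This proves (ii).

The output vanishes on the coordinates $(c,j)$ with $j>\rho_c$. By the choice of $R$ and Jensen's inequality,

$$\frac{\|\hat x^K-x^\star\|^2}{\|x^\star\|^2}\ge\frac1m\sum_c\frac{q^{2\rho_c}-q^{2R}}{1-q^{2R}}\ge\tfrac12q^{2\bar\rho}.$$

This proves (i). ∎

**Proof of Theorem 4.2.** First take $f_i=\frac{\mu_i}2\|x\|^2$ for all $i$, and add a non-zero linear function to a term with probability $p_{\min}$. The registers remain zero until that term is sampled. Since $p_{\min}\le\frac12$,

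$$\mathbb E\|\hat x^K-x^\star\|^2\ge(1-p_{\min})^K\|x^\star\|^2\ge e^{-2p_{\min}K}\|x^\star\|^2. \tag{18}$$

Next take $G$, $\bar p$ and $m$ from Lemma 4.2, and the problem from Lemma B.1. Let $\tau=\lfloor1/(2\bar p)\rfloor$. For $l\in[K]$, define

$$U_l=\Pi X_{l-H-1}+\operatorname{span}\{\mathbf 1,\mathbf e_{I^{l-H}},\dots,\mathbf e_{I^{l-1}}\},\qquad\mathcal R_l=\{I^{l+1},\dots,I^{l+\tau}\},$$

omitting samples with non-positive numbers. The space $U_l$ contains $\Pi X_{l-1}$. Despite the lookahead, it is determined by the seed and $I^1,\dots,I^{l-1}$. It satisfies $\mathbb E\dim U_l\le M+1+H\bar p|G|$.

For $i\in G$, let $\mathcal E_{l,i}$ be the event

$$\mathbf e_i\in U_l+\operatorname{span}\{\mathbf e_j:j\in\mathcal R_l\setminus\{i\}\}.$$

Call sample $l$ *cancellable* if $I^l\in G$ and $\mathcal E_{l,I^l}$ occurs.

*Few samples are cancellable.* Condition on the seed and $I^1,\dots,I^{l-1}$. Redraw each occurrence of $i$ among $I^{l+1},\dots,I^{l+\tau}$ from $p$ conditioned to avoid $i$. This can only enlarge $\mathcal R_l\setminus\{i\}$, and it produces the law of these samples given $i\notin\mathcal R_l$. Since $(1-p_i)^\tau\ge\frac12$,

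$$\mathbb P(\mathcal E_{l,i})\le\mathbb P(\mathcal E_{l,i}\mid i\notin\mathcal R_l)\le2\,\mathbb P(\mathcal E_{l,i},\ i\notin\mathcal R_l).$$

The vectors $\mathbf e_i$ with $i\in G\setminus\mathcal R_l$ are linearly independent modulo $\operatorname{span}\{\mathbf e_j:j\in\mathcal R_l\}$. Hence $\mathcal E_{l,i}$ holds for at most $\dim U_l$ such indices. As $I^l$ is independent of $\mathcal R_l$, sample $l$ is cancellable with conditional probability at most $2\bar p\dim U_l$. Its unconditional probability is therefore at most

$$\min\big\{\bar p|G|,\ 2\bar p(M+1+H\bar p|G|)\big\}\le4\bar pm.$$

By Markov's inequality, with probability at least $\frac34$ there are at most $16\bar pmK$ cancellable samples.

*Fast advances need cancellable samples.* Let $k<k'\le k+\tau$ be consecutive advance times of group $c$. Let $l$ be the last sample with $I^l\in G_c$ and $\alpha^{k'}_l\ne0$. By Lemma B.1(ii), $l\in[k,k')$ and query $k'$ is balanced. Applying $\Pi$ to (16) with $k_0=l-1$ gives

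$$\alpha^{k'}_l\mathbf e_{I^l}+\sum_{l<j<k'}\alpha^{k'}_j\mathbf e_{I^j}\in U_l.$$

Every term of the sum with a non-zero coefficient has $I^j\in\mathcal R_l\setminus G_c$, and thus $I^j\ne I^l$. So $l$ is cancellable. Different groups, and different pairs $k<k'$, give different samples $l$.

Each group has at most $K/(\tau+1)\le2\bar pK$ gaps longer than $\tau$ between advance times. With probability at least $\frac12$, Lemma B.1(i) therefore holds with $\bar\rho\le1+18\bar pK$. If $\gamma\ge\mu$, this gives

$$\mathbb E\|\hat x^K-x^\star\|^2\ge\frac1{4e^2}\exp\big(-36K\bar p\sqrt{\mu/\gamma}\big)\|x^\star\|^2. \tag{19}$$

If $\gamma<\mu$, then (19) holds for the problem in (18), because $p_{\min}\le\bar p$.

By Lemma 4.2, $\bar p\sqrt{\mu/\gamma}\le24J\sqrt{\mu/\Lambda}$. Take the better of (18) and (19), and use $\min\{p_{\min},\sqrt{\mu/\Lambda}\}\le2/\mathcal C$. ∎

**Proof of Theorem 4.3.** Apply Lemma B.1 with $G=[n]$ and $m=1$, so that $\sqrt{\mu/\gamma}=6/\sqrt\kappa$. Consider one permutation, occupying the samples $k_0+1,\dots,k_0+n$.

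For consecutive advance times $k<k'$ in this range, the last non-zero entry of $\sum_{l>k_0}\alpha^{k'}_l\mathbf u_l$ lies in $[k,k')$. The vectors belonging to different pairs are therefore linearly independent. So are their images under $\Pi$, because no index repeats within a permutation.

By (16) and balance, these images lie in $\Pi X_{k_0}+\operatorname{span}\mathbf 1$, which has dimension at most $M+1$. Each permutation thus contains at most $M+2$ advance times. Insert $\bar\rho\le(M+2)\lceil K/n\rceil$ into Lemma B.1(i). ∎

## Appendix C: Proofs of Corollaries

Definition 3.2 gives $w(E)\le M\Lambda$ and $w_i\le H\Lambda p_i$ for $i\notin E$. Summing these yields the lower bound below. Choosing $[n]$ or $\emptyset$ in the minimum, and using $w([n])\le\max_iw_i/p_i$, yields the upper bound:

$$\max\Big\{\max_iw_i,\ \frac{w([n])}{M+H}\Big\}\le\Lambda\le\max\Big\{\max_iw_i,\ \frac{\max_iw_i/p_i}{\max\{M,H\}}\Big\}. \tag{20}$$

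**Proof of Corollary 5.1.** If $Hp_{\min}\ge1$, then $E=\emptyset$ gives $\Lambda=\max_iw_i$, the smallest value $\Lambda$ can take. It remains to note that $\sqrt{w_i/\mu}=\sigma_i/p_i$. ∎

**Proof of Corollary 5.2.** Here $w_i=nL$ and $w([n])=w_i/p_i=n^2L$. By (20), $\Lambda\asymp n^2L/\min\{n,M+H\}$. ∎

**Proof of Corollary 6.1.** Put $\Sigma=\sum_i\sigma_i^{2/3}$. Every distribution has $1/p_{\min}\ge n$ and $\max_i\sigma_i/p_i\ge\sum_i\sigma_i$. Hölder's inequality gives

$$\Sigma=\sum_i(\sigma_i^2/p_i^2)^{1/3}p_i^{2/3}\le(w([n])/\mu)^{1/3}.$$

The left side of (20) now gives the lower bound.

The distribution (7) satisfies $1/p_{\min}\le3n$, $\sigma_i/p_i\le3\sum_j\sigma_j$ and $w_i/(\mu p_i)=\sigma_i^2/p_i^3\le27\Sigma^3$. The right side of (20) gives the upper bound. ∎

**Proof of Corollary 6.2.** Since $Hp_{\min}\ge1$, the set $E=\emptyset$ is a minimizer and $\mathcal C\le3n+3\sum_i\sigma_i$.

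A call to $\operatorname{Diff}$ with parameter $B$ evaluates a frequent term twice. It evaluates any other term $2\pi_i^2\lceil B/b\rceil\le4p_i^2B^2$ times in expectation. Over one stage, these calls therefore evaluate term $i$ at most

$$\sum_j\frac T{2^{j+1}}\,4\min\{1,p_iB_j\}^2=2Tp_iB_0\sum_j\min\Big\{p_iB_j,\frac1{p_iB_j}\Big\}\le8Tp_iB_0$$

times in expectation. The full gradients take at most $2Tp_{\min}n\le2T$ evaluations. By (15), a stage uses $\mathcal O(\sqrt J\,T)=\mathcal O(J^{3/2}\mathcal C)$ evaluations in expectation, and $\mathcal O(\log\frac1\epsilon)$ stages suffice. ∎

## References

[1] M. Morin and P. Giselsson. Sampling and update frequencies in proximal variance-reduced stochastic gradient methods. arXiv:2002.05545, 2020.

[2] N. Le Roux, M. Schmidt and F. Bach. A stochastic gradient method with an exponential convergence rate for finite training sets. *NeurIPS*, 2012.

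[3] A. Defazio, F. Bach and S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NeurIPS*, 2014.

[4] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

[5] D. Kovalev, S. Horváth and P. Richtárik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. *ALT*, 2020.

[6] A. Raj and S. U. Stich. k-SVRG: Variance reduction for large scale optimization. arXiv:1805.00982, 2018.

[7] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *STOC*, 2017.

[8] G. Lan and Y. Zhou. An optimal randomized incremental gradient method. *Mathematical Programming*, 171, 2018.

[9] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[10] Y. Jin, A. Sidford and K. Tian. Sharper rates for separable minimax and finite sum optimization via primal-dual extragradient methods. *COLT*, 2022.

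[11] N. Wang and S. Zhang. A gradient complexity analysis for minimizing the sum of strongly convex functions with varying condition numbers. arXiv:2208.06524, 2022.

[12] Z. Allen-Zhu, Z. Qu, P. Richtárik and Y. Yuan. Even faster accelerated coordinate descent using non-uniform sampling. *ICML*, 2016.

[13] F. Hanzely and P. Richtárik. Accelerated coordinate descent with arbitrary sampling and best rates for minibatches. *AISTATS*, 2019.

[14] D. Zhou, P. Xu and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.

[15] D. G. Horvitz and D. J. Thompson. A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association*, 47, 1952.

[16] L. A. Belady. A study of replacement algorithms for a virtual-storage computer. *IBM Systems Journal*, 5, 1966.

[17] Y. Zhang, C. Zhang, C. Fang, L. Wang and T. Li. Quantum algorithms and lower bounds for finite-sum optimization. *ICML*, 2024.

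[18] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[19] Y. Arjevani and O. Shamir. Dimension-free iteration complexity of finite sum optimization problems. *NeurIPS*, 2016.

[20] A. Marsden, V. Sharan, A. Sidford and G. Valiant. Efficient convex optimization requires superlinear memory. *COLT*, 2022.

[21] Y. Arjevani, A. Daniely, S. Jegelka and H. Lin. On the complexity of minimizing convex finite sums without using the indices of the individual functions. arXiv:2002.03273, 2020.

[22] Y. Jin, I. Karmarkar, A. Sidford and J. Wang. Reusing samples in variance reduction. arXiv:2509.02526, 2025.

[23] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Second edition, Springer, 2017.

[24] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
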